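# Exact but Unstable Closure of the Spin-Field Dynamics for Fading Histories of the Fully Asymmetric SK Model

Claude

*Autonomous unpublished manuscript*

PACS: 75.10.Nr, 05.20.-y

**Abstract.** We study the Glauber dynamics of the fully asymmetric Sherrington-Kirkpatrick model for $N\to\infty$, at fixed temperature $T\ge0$, started from independent spins and driven by a uniform time-dependent field. Call a history *fading* if the correlation $C(t,s)$ is positive and increases with $s$ at a rate bounded away from zero. Among fading histories, one snapshot of the joint spin-field distribution determines the age of the system and the entire past field. The distribution therefore obeys an exact closed diffusion equation, which we write down. It is not the equation of dynamical replica theory: for centred couplings and zero field the two differ at every positive time. The exact closure is also unstable. For centred couplings and fields of unrestricted amplitude, every rule based on finitely many values or moments of the distribution mispredicts the later energy of some fading history by a fixed amount, however many values are used.

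---

Exact descriptions of the Glauber dynamics of Sherrington-Kirkpatrick (SK) models involve functions of two times [1–5]. Coolen, Laughton and Sherrington [6,7] proposed to use a single-time object instead, the joint distribution $D_t$ of spins and local fields. Their dynamical replica theory closes the equation for $D_t$ by assuming equipartitioning: configurations with the same $D_t$ are given the same weight. They argued that the result is exact whenever $D_t$ obeys a closed self-averaging equation. They left open whether it does, and whether such an equation can be derived from the two-time formalism.

Nishimori and Yamana [8] found by a high-temperature expansion that equipartitioning fails in the symmetric model. This does not exclude a different closed equation. Autonomous descriptions are known for spherical models [9,10], but they use spectral variables. For Ising spins, Theorem 2.1 of [11] states a limit equation which, for one replica and independent couplings, coincides with the replica equation. A reservation about that statement is recorded in [4], and Theorem 2 below is incompatible with this case of it.

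In this letter we treat the fully asymmetric model, one of the two on which the theory was tested in [6]. On an infinite-dimensional class of histories, which we call fading, $D_t$ carries all the information in the two-time correlation function and obeys an explicit closed equation (Theorem 1). This equation differs from the replica equation (Theorem 2). Thus closure on these dynamically prepared states does not imply that the theory is exact. Finally, the construction in [6] samples $D_t$ at $\ell$ field values and then lets $\ell\to\infty$. For centred couplings and fields of unrestricted amplitude, we bound the error of every scheme with finite $\ell$ from below, uniformly in $\ell$ (Theorem 3).

---

The model has $N$ spins $\sigma_i=\pm1$, with couplings and local fields

$$J_{ij}=\frac{J_0}{N}+\frac{z_{ij}}{\sqrt N},\qquad h_i=\sum_{j\ne i}J_{ij}\sigma_j+\theta(t),\tag{1}$$

where all the $z_{ij}$ are independent standard Gaussians. This is the case $\omega=\pi/2$ of [6], in units $J=1$. Spin $i$ flips at rate $\frac12[1-\sigma_ig(h_i)]$, with $g(h)=\tanh\beta h$ and $\beta=1/T$. At $T=0$, $g=\operatorname{sgn}$.

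Equivalently, each spin has a Poisson clock of rate one, and at each ring it is reset to $\operatorname{sgn}(h_i+\xi)$. Here $\xi$ is a fresh symmetric variable with $\mathbb E\operatorname{sgn}(x+\xi)=g(x)$. It is logistic for $T>0$ and zero for $T=0$.

The initial spins are independent of each other and of the couplings, with mean $m_0\in(-1,1)$. The field $\theta$ is piecewise continuous and right-continuous. The parameters $T$ and $J_0$ are fixed. A *history of age $t$* consists of $m_0$ and the field on $[0,t]$.

Let $D_t(\varsigma,h)$ be the limiting empirical density of the pairs $(\sigma_i,h_i)$, and let $\langle\cdot\rangle$ denote averages over it. The equation of [6], with a term $\dot\theta$ added to allow for a varying field, reads

$$\begin{aligned}\partial_tD_t(\varsigma,h)={}&\tfrac12[1+\varsigma g(h)]D_t(-\varsigma,h)-\tfrac12[1-\varsigma g(h)]D_t(\varsigma,h)\\&+\partial_h\Big\{\big[h-\theta-\dot\theta-J_0\langle g\rangle\big]D_t+\mathcal A+\gamma_t\,\partial_hD_t\Big\},\end{aligned}\tag{2}$$

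weakly in $h$. Here $\gamma_t=1-\langle\sigma g\rangle$ is twice the flip rate per spin. The question is whether the driving term $\mathcal A$ is a functional of $D_t$, and if so which one.

We start from the single-spin process of [1,2]. Given a function $m$ and a covariance $C$ with unit diagonal, put $\mu_t=\theta(t)+J_0m(t)$. Let $\phi$ be a centred Gaussian process with covariance $C$. A spin with independent initial value of mean $m_0$ is reset to $\operatorname{sgn}(\mu_t+\phi_t+\xi)$ at the rings of an independent clock. The pair $(m,C)$ is *self-consistent* if $m(t)=\mathbb E\sigma_t$ and $C(t,s)=\mathbb E\sigma_t\sigma_s$.

Throughout, $Z$ is a standard Gaussian with density $p$, and

$$G(z;c,b)=\mathbb E\,g\big(b+cz+\sqrt{1-c^2}\,Z\big),\qquad F(c;a,b)=\mathbb E\,g(a+Z)G(Z;c,b).$$

Write $\bar g_t=\mathbb Eg(\mu_t+Z)$ and $A(t,s)=\mathbb E[g(\mu_t+\phi_t)\sigma_s]$. Conditioning on the last ring shows that a self-consistent pair satisfies $\dot m=\bar g_t-m$ and, for $s\le t$,

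$$C(t,s)=e^{s-t}+\int_s^te^{r-t}A(r,s)\,dr,\tag{3}$$

$$A(t,s)=e^{-s}m_0\bar g_t+\int_0^se^{u-s}F(C(t,u);\mu_t,\mu_u)\,du.\tag{4}$$

In the same way, $(\sigma_t,\mu_t+\phi_t)$ has the density

$$D_t(\varsigma,h)=\tfrac12[1+\varsigma M_t(z)]\,p(z),\qquad z=h-\mu_t,\tag{5}$$

$$M_t(z)=e^{-t}m_0+\int_0^te^{s-t}G(z;C(t,s),\mu_s)\,ds.\tag{6}$$

A rigorous limit theorem at positive temperature is due to Grunwald [3]. We also need $T=0$, varying fields and the law of the local field. We therefore include a short proof, which follows the annealed large-deviation method of [3,12].

**Proposition 1.** *There is exactly one self-consistent pair. It depends continuously on $m_0$, and on $\theta$ under bounded almost-everywhere convergence. For each $t$, the empirical spin-field distribution converges almost surely to (5).*

*Proof.* Fix a finite time horizon. At $T=0$, $\partial_cF$ is four times a bivariate Gaussian density. Averaging over $\xi$ gives, for every $T$,

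$$0\le\partial_cF\le\frac{2}{\pi\sqrt{1-c^2}}.\tag{7}$$

The event that the clock has not rung by time $t$ gives $1+C(t,u)\ge2e^{-t}$. The event that it has rung only once, during $(u,t]$, and flipped the spin gives $1-C(t,u)\ge e^{-t}(1-|m_0|)(t-u)$. Moreover $|\arcsin x-\arcsin y|\le K|x-y|/\sqrt{1-|y|}$.

The equation for $m$ is Lipschitz, so it determines $\mu$. Let $C$ be self-consistent, and let $\tilde C$ be any solution of (3,4) with values in $[-1,1]$. Then $d(t)=\sup_{s\le t}|C-\tilde C|(t,s)$ satisfies

$$d(t)\le K'\int_0^td(r)\int_0^r(r-u)^{-1/2}\,du\,dr,$$

so $d=0$. Continuous dependence follows from this uniqueness, because the solutions are uniformly Lipschitz and the equations pass to the limit.

Next, define the *record* $y$ of a spin as its initial value, its ring times and the outcomes of its resets. Let $\lambda$ be the finite measure on records formed from the law of the initial value, the law of the clock and counting measure on outcomes. For $\pi=(m,C)$, let $L_\pi(y)$ be the probability of the recorded outcomes in the single-spin process.

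Once all records are prescribed, the conditions on the outcomes at site $i$ involve only row $i$ of the couplings and the noise at $i$. The disorder-averaged law of the records is therefore exactly

$$\prod_iL_{\pi_i}(y_i)\,\lambda(dy_i).$$

Here $\pi_i$ is the empirical pair $\hat\pi$ with the term $j=i$ omitted, so $\|\pi_i-\hat\pi\|_\infty\le1/N$.

Let $\mathcal P$ be the compact set of pairs that are 2-Lipschitz in each argument, with $|m|\le1$ and $C$ a covariance with unit diagonal. Increments of $\hat\pi$ are bounded by $2/N$ times the number of rings. Poisson concentration and the Arzelà-Ascoli theorem therefore put $\hat\pi$ in any given neighbourhood of $\mathcal P$, except with exponentially small probability.

Fix $\pi\in\mathcal P$ and a bounded function $f(y,h)$, continuous in $h$. Insert the factor $e^{f(y,\mu_t+\phi_t)}$ in the expectation defining $L_\pi(y)$. Let $U_r(y)$ be the supremum of the result over all $m$ and $C$ whose values at the relevant times are within $2r$ of those of $\pi$. For $N>1/r$,

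$$\mathbb E\Big[e^{\sum_if(y_i,h_i(t))};\ \|\hat\pi-\pi\|_\infty<r\Big]\le\Big(\int U_r\,d\lambda\Big)^N.$$

The Gaussian fields have no atoms, so $\int U_r\,d\lambda\to\mathbb E_\pi e^f$ as $r\to0$, by dominated convergence. Apply this to small multiples of $\pm f$. For every $\delta>0$ and small enough $r$, it is exponentially unlikely that $\|\hat\pi-\pi\|_\infty<r$ while the empirical mean of $f$ differs from $\mathbb E_\pi f$ by more than $\delta$.

If $\pi$ is not self-consistent, a choice $f=\sigma_s$ or $f=\sigma_s\sigma_{s'}$ shows that a whole neighbourhood of $\pi$ is exponentially unlikely. By compactness a self-consistent pair exists, and $\hat\pi$ converges to it. General $f$ and the Borel-Cantelli lemma give the last assertion. ∎

The coupling matrix has bounded operator norm. Hence the interaction energy $-\frac1{2N}\sum_{i\ne j}\sigma_iJ_{ij}\sigma_j$ converges as well, to $E(t)=-\frac12\langle\sigma(h-\theta)\rangle$.

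---

We call a history of age $t$ *fading* if

$$C(t,0)>0\qquad\text{and}\qquad\operatorname*{ess\,inf}_{0<s<t}\partial_sC(t,s)>0.$$

The present state then resembles the recent past more than the remote past.

**Proposition 2.** *A history of age $t$ is fading in each of the following cases:*

1. *$t<\ln2$, with arbitrary $m_0$, $J_0$ and $\theta$;*
2. *$J_0=0$ and $\theta\equiv0$, with arbitrary $m_0$ and $t$;*
3. *$m_0=0$, $J_0\ge0$ and $\theta$ is non-negative and non-decreasing, with arbitrary $t$;*
4. *$|m_0|$ and $\sup|\theta|$ are below a positive threshold depending on $t$, $T$ and $J_0$.*

*Proof.* We have $\gamma_s=1-A(s,s)$, and the event that the clock has not rung gives $\gamma_s\ge e^{-s}(1-|m_0|)$. Differentiation of (3,4) gives

$$\partial_sC(t,s)=e^{s-t}\gamma_s+\int_s^te^{r-t}\partial_sA(r,s)\,dr,\qquad\partial_sA(r,s)=F(C(r,s);\mu_r,\mu_s)-A(r,s).\tag{8}$$

The last expression equals $\mathbb E[g(\mu_r+\phi_r)(g(\mu_s+\phi_s)-\sigma_s)]$. Since $|g-\sigma|=1-\sigma g$, its modulus is at most $\gamma_s$. Therefore

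$$(2e^{s-t}-1)\gamma_s\le\partial_sC(t,s)\le2,\qquad C(t,s)\ge2e^{s-t}-1,\tag{9}$$

which proves case 1.

In cases 2 and 3 we have $m_0\bar g_r=0$, so $C(r,0)=e^{-r}$. Also $\mu$ is non-negative and non-decreasing. In case 3 this follows by comparing $m(\cdot+\eta)$ with $m(\cdot)$ in the equation for $m$.

For $0\le c<1$ and $0\le b\le a$, the function $F(c;a,b)$ is non-negative by (7), and it is non-decreasing in $b$. To see the latter, note that $H(x)=\mathbb Eg(x+\sqrt{1-c^2}Z)$ is odd and increasing, and that the measure $dg$ is even. Thus

$$\partial_bF=\int p(x-b)H(a-cb+cx)\,dg(x)\ge\int p(x-b)H(cx)\,dg(x)\ge0.$$

Consequently, if $C(r,\cdot)$ is non-decreasing, so is $u\mapsto F(C(r,u);\mu_r,\mu_u)$, and (4) gives $\partial_sA(r,s)\ge0$.

Suppose this holds for all $r\le t_1$. For $t'\le\min(t,t_1+\frac12e^{-t})$, equation (8) then gives $\partial_sC(t',s)\ge\frac12e^{-t}\gamma_s$. Starting from $t_1=0$, finitely many such steps reach $t$.

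Finally, as $m_0$ and $\sup|\theta|$ tend to zero, all terms in (8) converge uniformly to their values for $\mu\equiv0$. This proves case 4. ∎

---

We now recover the history from a snapshot. For $0<c<1$, the function $k(z;c,b)=\frac12\partial_zG(z;c,b)$ is the probability density of $-(b+\xi+\sqrt{1-c^2}Z)/c$. For a fading history we may use $c=C(t,s)$ in place of $s$. Put

$$\rho(c)=\frac{e^{s-t}}{\partial_sC(t,s)},\qquad b(c)=\mu_s,$$

and set both functions to zero for $c<C(t,0)$. Equation (6) becomes

$$\tfrac12M_t'(z)=\int_0^1\rho(c)\,k(z;c,b(c))\,dc.\tag{10}$$

This is a location-scale mixture. General mixtures of this kind are not identifiable [13], but here the mixing measure lies on a curve. Bruni and Koch [14] studied mixtures with unknown mean and variance functions. We prove the version we need, which allows signed weights, jumps and variances tending to zero.

**Lemma.** *For $j=1,2$, let $\rho_j$ be a bounded measurable real function on $(0,1)$ that vanishes near $0$. Let $b_j$ be bounded, with finitely many discontinuities. If the two pairs give the same right-hand side in (10), then $\rho_1=\rho_2$ almost everywhere, and $b_1=b_2$ almost everywhere on $\{\rho_1\ne0\}$.*

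*Proof for $T=0$.* The kernel is Gaussian, with variance $v=c^{-2}-1$ and mean $a_j(v)=-b_j(c)/c$. Only a bounded range $0<v<V$ contributes, and there $|a_j|\le R$ for some $R$. Put

$$S_v=f_1(v)\delta_{a_1(v)}-f_2(v)\delta_{a_2(v)},\qquad w(\cdot,v)=\int_v^Vp_{v'-v}*S_{v'}\,dv',$$

where $f_j=\rho_j|dc/dv|$ is bounded and $p_v$ is the centred Gaussian density of variance $v$. The function $w$ is continuous and solves $\partial_vw+\frac12\partial_x^2w=-S$.

The hypothesis says that $w(\cdot,0)=0$. The Fourier transform of $w$ therefore has two representations,

$$\hat w(\zeta,v)=\int_v^Ve^{-\zeta^2(v'-v)/2}\hat S_{v'}(\zeta)\,dv'=-\int_0^ve^{\zeta^2(v-v')/2}\hat S_{v'}(\zeta)\,dv'.$$

Both are entire in $\zeta$. Using the first when $\operatorname{Re}\zeta^2\ge0$ and the second otherwise, we get $|\hat w|\le Ke^{R|\operatorname{Im}\zeta|}$. By the Paley-Wiener-Schwartz theorem, $w(\cdot,v)$ vanishes outside $[-R,R]$.

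Let $v$ be a continuity point of both $a_j$. Local solutions of the heat equation are analytic in $x$, so $w(\cdot,v)$ is analytic away from $a_1(v)$ and $a_2(v)$. It thus vanishes on the two half-lines beyond these points, and by continuity at the points themselves. Hence $\int w(\cdot,v)\,dS_v=0$.

Since $S\in L^2(0,V;H^{-1}(\mathbb R))$, the energy identity for the heat equation applies:

$$\int_0^V\|\partial_xw\|_2^2\,dv=2\int_0^V\Big(\int w(\cdot,v)\,dS_v\Big)dv=0.$$

So $w=0$, and $S_v=0$ for almost every $v$.

*Proof for $T>0$.* Suppose the set where $\rho_1\delta_{b_1}\ne\rho_2\delta_{b_2}$ has positive measure, and let $c_0>0$ be its essential infimum. The contributions of $c<c_0$ cancel, and we discard them. For small $|y|$,

$$\int e^{-yz}k(z;c,b)\,dz=\exp\Big[\frac{yb}c+\frac{y^2(1-c^2)}{2c^2}\Big]\,\frac{\pi y/(2\beta c)}{\sin(\pi y/(2\beta c))}.\tag{11}$$

Integrate the right-hand side over each of the two mixtures and subtract. The difference vanishes near $y=0$, hence for all non-real $y$ by analytic continuation.

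In the disc $|y|<4\beta c_0$, the only possible poles of (11) are $y=\pm2\beta c$. Their residues are $\mp2\beta c\,e^{\pm2\beta b+2\beta^2(1-c^2)}$. After these two pole terms are subtracted, the remainder is holomorphic in the disc. It is locally bounded, uniformly for $c\in[c_0,1]$ and bounded $b$.

The integrated pole terms thus form the Cauchy transform of a finite signed measure, and this transform extends holomorphically across $(-4\beta c_0,4\beta c_0)$. By Stieltjes inversion the measure vanishes on that interval. Hence

$$\rho_1e^{\pm2\beta b_1}=\rho_2e^{\pm2\beta b_2}\qquad\text{for almost every }c\in(c_0,\min(2c_0,1)).$$

These two equations give $\rho_1\delta_{b_1}=\rho_2\delta_{b_2}$, contradicting the definition of $c_0$. ∎

The distribution $D_t$ determines $\mu_t=\langle h\rangle$ and $M_t$. By the lemma it also determines $\rho$ and $b$. From these we form three further functionals of $D_t$:

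$$m_*=\tfrac12[M_t(\infty)+M_t(-\infty)],\qquad P(c)=1-\int_c^1\rho(c')\,dc',$$

$$a(c)=\frac1{P(c)}\Big[m_*\langle g\rangle+\int_0^c\rho(c')F(c';\langle h\rangle,b(c'))\,dc'\Big].$$

**Theorem 1.** *Fix $T\ge0$ and $J_0$. Two fading histories that end in the same spin-field distribution have the same age, the same $m_0$ and the same field at all times. Moreover, whenever the history is fading and $\theta$ is continuously differentiable near $t$, the distribution obeys (2) with*

$$\mathcal A[\varsigma,h;D]=-\langle\sigma g\rangle\,z\,D(\varsigma,h)-\varsigma\,p(z)\int_0^1\rho(c)\Big[\frac{a(c)}c-a(1)\Big]k(z;c,b(c))\,dc,\tag{12}$$

*where $z=h-\langle h\rangle$. This is a functional of $D$ alone.*

*Proof.* At $c=C(t,s)$ we have $P(c)=e^{s-t}$. Also $P(0)=e^{-t}$ and $m_*=e^{-t}m_0$. These relations determine $t$, $m_0$ and the correspondence between $s$ and $c$. Then $b$ gives $\mu_s$, the equation for $m$ gives $m(s)$, and $\theta(s)=\mu_s-J_0m(s)$. Equation (4) shows that $a(C(t,s))=A(t,s)$.

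For a smooth, compactly supported $\psi$, Gaussian integration by parts gives

$$\partial_c\int\psi\,G\,p\,dz=\frac2c\int\psi'\,k\,p\,dz.$$

By (3), $\partial_tC(t,s)=a(c)-c$. Since $\gamma_t=1-a(1)$, we may write $(a(c)-c)/c=-\gamma_t+[a(c)/c-a(1)]$. Differentiating (6) therefore gives, weakly in $z$,

$$p\,\partial_tM_t=p\,[g(\mu_t+z)-M_t]+\partial_z\Big\{\gamma_t\,p\,M_t'-2p\int_0^1\rho\Big[\frac{a(c)}c-a(1)\Big]k\,dc\Big\}.\tag{13}$$

Substitute this in (5), using $\dot\mu=\dot\theta+J_0(\langle g\rangle-m)$ and $zD+\partial_hD=\frac12\varsigma pM'$. The result is (2) with (12). ∎

In particular, among fading histories $D_t$ determines $C(s,s')$ for all $s,s'\le t$. Together with the future field, it determines the whole future evolution.

---

We next compare (12) with dynamical replica theory. There, $-\sum_\varsigma\int\psi\mathcal A\,dh$ is the uniform average of

$$B(\sigma)=N^{-3/2}\sum_{i\ne j}\psi(\sigma_i,h_i)\,z_{ij}\,g(h_j)$$

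over the configurations with the given $D$ (compare Eq. (18) of [7]). We compute this average without replicas, so that the comparison does not depend on a saddle-point ansatz. The tool is the familiar combination of a second moment with concentration of measure.

Let $\mathcal S_\epsilon$ be the set of configurations whose empirical spin-field distribution is within bounded-Lipschitz distance $\epsilon$ of $D$.

**Proposition 3.** *Let $D$ have the form (5), with $M$ continuous, $\sup|M|<1$ and $\mu=\theta+J_0\langle\sigma\rangle$. Let $\psi$ be bounded and Lipschitz. As $N\to\infty$ and then $\epsilon\to0$, the uniform average of $B$ over $\mathcal S_\epsilon$ tends in probability to $\langle z\psi\rangle\langle\sigma g\rangle$.*

*Proof.* Complete the matrix $X=(z_{ij}/\sqrt N)$ with an independent diagonal of the same law, and put $x=X\sigma$. With high probability $\|X\|\le3$, and on the shell $h_i=\mu+x_i+O(\epsilon)+o(1)$ uniformly. Replacing $h_i$ by $\mu+x_i$ changes $B$ by $o_\epsilon(1)$, because $D$ has no atom at $h=0$. The old and new shells are nested after multiplying $\epsilon$ by a constant. The estimates below are insensitive to this, so we make the replacement.

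Put $W(\sigma)=\prod_i\frac12[1+\sigma_iM(x_i)]$. On the shell, $W=e^{-N(S+o_\epsilon(1))}$ for a constant $S$. Under the probability measure $W(\sigma)\mathbb P(dX)$, the pairs $(\sigma_i,\mu+x_i)$ are independent with law $D$. Hence $Y=\sum_{\sigma\in\mathcal S_{\epsilon/2}}W(\sigma)$ satisfies $\mathbb EY\to1$.

For two configurations with overlap $q$, we have $\mathbb EW(\sigma)W(\sigma')=\prod_i\pi_q(\sigma_i,\sigma_i')$, where $\pi_q$ is a probability distribution on $\{\pm1\}^2$. Each value of $q$ thus contributes at most $1$ to $\mathbb EY^2$, so $\mathbb EY^2\le N+1$. By the Paley-Zygmund inequality, $|\mathcal S_{\epsilon/2}|\ge e^{N(S-o_\epsilon(1))}$ with probability at least a constant times $1/N$.

A change of $X$ with Frobenius norm at most $\epsilon/2$ moves every empirical distribution by at most $\epsilon/2$. Gaussian concentration then gives $|\mathcal S_\epsilon|\ge e^{N(S-o_\epsilon(1))}$ with probability tending to one.

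Take $|\psi|\le1$. For fixed $\sigma$, and conditionally on $x$,

$$B=\Big(\frac1N\sum_i\psi_ix_i\Big)\Big(\frac1N\sum_j\sigma_jg_j\Big)+\text{a centred Gaussian of variance at most }1/N.$$

The expected total $W$-weight of the configurations whose Gaussian term exceeds $\delta$ in modulus is at most $2e^{-N\delta^2/2}$. With high probability the shell therefore contains at most $e^{N(S+o_\epsilon(1)-\delta^2/4)}$ of them. For small $\epsilon$ this is a negligible fraction. Since $|B|\le3$ and $\sum_ix_i^2\le9N$, the claim follows. ∎

The hypotheses hold for every $D_t$, because $|M_t|\le1-e^{-t}(1-|m_0|)$. The *replica equation* is thus (2) with

$$\mathcal A_R=-\langle\sigma g\rangle\,z\,D.$$

This is the first term of (12). The second term is exactly what equipartitioning discards.

**Theorem 2.** *(a) Take a fading history of age $t>0$, with $\theta$ continuous at $t$. If $T=0$ or $m_0\mu_t=0$, then $\mathcal A[D_t]\ne\mathcal A_R[D_t]$. In particular, for $J_0=\theta=0$ the replica equation fails at every $t>0$, for every $T\ge0$.*

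*(b) Let $J_0=\theta=0$. The replica equation has exactly one stationary solution of the form (5) with $\gamma>0$. Its value $\gamma_R$ is strictly less than the true limit $\gamma_\infty=\lim_{t\to\infty}\gamma_t$. At $T=0$,*

$$\gamma_R=\tfrac12,\qquad\gamma_\infty=\sqrt{4/\pi-1}=0.5227\ldots$$

*Proof.* (a) Suppose the second term of (12) vanishes. The lemma, with $\rho_2=0$, gives $A(t,s)=A(t,t)C(t,s)$ for all $s\le t$. Differentiate in $s$ and let $s\uparrow t$. By (8),

$$\mathbb E\,g(\mu_t+Z)^2=1-\gamma_t^2.$$

At $T=0$ the left-hand side is $1$, contradicting $\gamma_t>0$. If $m_0\mu_t=0$, then $A(t,0)=0$, which forces $A(t,t)=0$ and $\gamma_t=1$. This contradicts $\mathbb Eg^2>0$.

(b) Write $F(c)=F(c;0,0)=\sum_{j\ge1}g_j^2c^j$, where the $g_j$ are the normalised Hermite coefficients of $g$. On $[0,1]$ this function is increasing, convex and not linear.

By (13) without its last term, a stationary replica solution has Hermite coefficients $M_j=g_j/(1+j\gamma)$. Equivalently, $M(z)=\int_0^\infty e^{-u}G(z;e^{-\gamma u},0)\,du$. The definition of $\gamma$ then requires

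$$1-\gamma=\sum_j\frac{g_j^2}{1+j\gamma}=\int_0^\infty e^{-u}F(e^{-\gamma u})\,du.\tag{14}$$

The right-hand side is positive and strictly convex in $\gamma$. For $T>0$ it is below $1$ at $\gamma=0$, so there is exactly one root, and it lies in $(0,1)$. For $T=0$ we have $F(c)=\frac2\pi\arcsin c$. The roots are then $0$ and $\frac12$, since $\int_0^1x\arcsin x\,dx=\pi/8$.

For the true dynamics, (3,4) read

$$C(s+\tau,s)=e^{-\tau}+\int_0^\tau dr\int_0^sdu\;e^{r-\tau-u}F(C(s+r,s-u)).$$

Iterate this equation from $C=0$. The iterates increase, and each is non-decreasing in $s$ at fixed $\tau$. They stay below $e^{-\gamma_R\tau}$, by (14) and the inequality $F(xy)\le xF(y)$ for $x,y\in[0,1]$. By the uniqueness argument of Proposition 1, their limit is $C$.

Hence $C(s+\tau,s)$ increases, as $s\to\infty$, to a function $c(\tau)\le e^{-\gamma_R\tau}$ with

$$c'(\tau)+c(\tau)=\int_0^\infty e^{-u}F(c(\tau+u))\,du,\qquad\gamma_\infty=-c'(0).$$

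Differentiation gives $c''=c-F(c)$, the stationary equation for the model solved in [1]. Comparison with (14) at $\tau=0$ gives $\gamma_\infty\ge\gamma_R$. Equality would require $c=e^{-\gamma_R\tau}$, and hence a linear $F$.

Finally, $c$ and $c'$ tend to zero, so $\gamma_\infty^2=1-2\int_0^1F$. At $T=0$ this equals $4/\pi-1$. ∎

---

One might hope to approach the exact term (12) by closures that use more and more observables of $D$. We now show that this cannot be done uniformly over fading histories. By a *reading* of $D$ we mean a value $D(\varsigma,h)$, or an average $\langle\psi\rangle$ with $\psi$ measurable and of polynomial growth.

**Theorem 3.** *Let $T\ge0$, $J_0=m_0=0$ and $t_*=\ln\frac43$. There are $\delta,\tau>0$ and a smooth positive density $D_*$, depending only on $T$, with the following property. For every finite set of readings and every $\epsilon>0$, there are two bounded fields $\theta^\pm$, both equal to $1$ from time $t_*$ on, such that:*

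1. *both histories are fading at all ages up to $t_*+\tau$;*
2. *$D^+_{t_*}$ and $D^-_{t_*}$ have exactly the same readings, and both are within $\epsilon$ of $D_*$ in total variation;*
3. *$|E^+(t_*+\tau)-E^-(t_*+\tau)|\ge2\delta$.*

*The amplitude of the fields may depend on the readings and on $\epsilon$.*

Every prediction of $E(t_*+\tau)$ from finitely many readings of $D_{t_*}$ thus has worst-case error at least $\delta$. So does every prediction from the whole of $D_{t_*}$ that is continuous at $D_*$ in total variation. By Theorem 1, the whole of $D_{t_*}$ nevertheless permits error zero on the same histories.

The proof uses rapidly oscillating fields, as in the theory of relaxed controls. They make $D_{t_*}$ almost symmetric under spin reversal, although the history is far from symmetric.

*Proof. Step 1: a random field that hides $c$.* The logistic law is known to be self-decomposable: for $c\in[\frac12,1]$ there is an independent $\eta_c$ such that $\xi+\eta_c$ has the law of $2c\xi$. Indeed, the characteristic function of $\xi$ is $\prod_{j\ge1}(1+x_j^2)^{-1}$ with $x_j=\zeta/(2\beta j)$, and each ratio

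$$\frac{1+x_j^2}{1+4c^2x_j^2}=\frac1{4c^2}+\frac{1-1/(4c^2)}{1+4c^2x_j^2}$$

is a characteristic function. At $T=0$ take $\eta_c=0$.

Let $Q(c,u)$ be the quantile function of $\sqrt{4c^2-1}\,Z+\eta_c$. This law is weakly continuous in $c$. It has full support for $c>\frac12$ and is a point mass at $c=\frac12$. Hence $Q$ is continuous on $[\frac12,1]\times(0,1)$. Adding the independent noises and dividing by $c$ gives

$$\int_0^1G\big(z;c,cb+Q(c,u)\big)\,du=\Gamma(z+b),\qquad\Gamma(x)=\mathbb E\operatorname{sgn}(x+\sqrt3Z+2\xi).\tag{15}$$

The right-hand side does not depend on $c$. Put $\Psi_b(z)=\Gamma(b+z)+\Gamma(b-z)$. This function is even in $z$, odd in $b$, and positive for $b>0$.

*Step 2: the readings.* We take $\theta^-=-\theta^+$ on $[0,t_*)$. If $M$ belongs to the first history at time $t_*$, then $-M(-z)$ belongs to the second. With $z=h-1$,

$$D^+_{t_*}-D^-_{t_*}=\tfrac12\varsigma\,p(z)M^e(z),\qquad M^e(z)=M(z)+M(-z).$$

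Equality of the readings therefore means $\mathcal L(M^e)=0$, where the $\ell$ components of $\mathcal L$ are integrals against finite even signed measures. We may assume that these are linearly independent and, adding a reading if necessary, that $\ell\ge1$.

An even measure $\nu$ that annihilates every $\Psi_b$ satisfies $\Gamma'*\nu=0$. The Fourier transform of $\Gamma'$ has no real zeros, so $\nu=0$. Hence there are $b_1,\dots,b_\ell$ for which the vectors $\mathcal L(\Psi_{b_j})$ form a basis. After a linear change of $\mathcal L$, they form the standard basis.

*Step 3: the fields.* Give $[0,t_*)$ the weight $e^{s-t_*}ds$, of total mass $\frac14$. Cut it into three consecutive periods of weight $\frac1{12}$, and cut the third period into $\ell$ parts of equal weight. For $\lambda\in\Lambda=[-\frac1{12\ell},\frac1{12\ell}]^\ell$, define a step function $b_\lambda(s)$ as follows:

- It equals $1$ in the first period and $-1$ in the second.
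- In part $j$ of the third period, it equals $b_j\operatorname{sgn}\lambda_j$ on an initial interval of weight $|\lambda_j|$, and $0$ on the rest.

Let $\mathcal K$ be the compact convex set of Lipschitz functions $c:[0,t_*]\to[\frac12,1]$ with $c(t_*)=1$ and $\frac38\le c'\le2$. By (9), $C(t_*,\cdot)\in\mathcal K$ for every field. For $(c,\lambda)\in\mathcal K\times\Lambda$, put

$$\theta_n(s)=c(s)b_\lambda(s)+Q(c(s),u_n(s)),\qquad u_n(s)=\frac{\lfloor n\{ns\}\rfloor+\frac12}{n},$$

$$M_n(z)=\int_0^{t_*}e^{s-t_*}G(z;c(s),\theta_n(s))\,ds,$$

where $\{\cdot\}$ denotes the fractional part. Each $\theta_n$ is bounded and piecewise continuous.

As $n\to\infty$, the pair $(s,u_n(s))$ becomes uniformly distributed on $[0,t_*]\times(0,1)$. The function $G$ is bounded, and continuous for $c<1$. So along any sequence $(c_n,\lambda_n)\to(c,\lambda)$, equation (15) gives for each $z$

$$G(z;c_n(s),\theta_n(s))\longrightarrow\Gamma(z+b_\lambda(s))\quad\text{weakly in }L^2(ds).\tag{16}$$

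The first two periods cancel in $M_n^e$, which therefore tends pointwise to $\sum_j\lambda_j\Psi_{b_j}$. By dominated convergence and compactness, $\mathcal L(M_n^e)\to\lambda$ uniformly on $\mathcal K\times\Lambda$.

Let $C_{\theta_n}$ be the true correlation function for the field $\theta_n$, and consider the map

$$(c,\lambda)\longmapsto\big(C_{\theta_n}(t_*,\cdot),\ \lambda-\mathcal L(M_n^e)\big).$$

It is continuous by Proposition 1, and for large $n$ it sends $\mathcal K\times\Lambda$ into itself. Schauder's theorem gives a fixed point $(c_n,\lambda_n)$. Let $\theta^+$ be the corresponding field.

At the fixed point, $M_n$ is the true function (6) and $\mathcal L(M_n^e)=0$, so the readings agree exactly. Uniform convergence also forces $\lambda_n\to0$. Thus $M_n$ tends pointwise to the odd function

$$M_*(z)=\tfrac1{12}[\Gamma(z+1)+\Gamma(z-1)+\Gamma(z)].$$

Both distributions therefore converge in total variation to $D_*=\frac12[1+\varsigma M_*(h-1)]\,p(h-1)$. This proves assertion 2.

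*Step 4: the energies separate.* Put $\chi_s=\mathbb E[Zg(\mu_s+Z)]\in(0,1)$. This is even in $\mu_s$, so it is the same for both histories. By (6),

$$-2E(t)=\int_0^te^{s-t}\chi_sC(t,s)\,ds.$$

The difference $d=-2(E^+-E^-)$ vanishes at $t_*$. By (3), for $t\ge t_*$ it satisfies

$$\dot d+2d=R(t),\qquad R(t)=\int_0^te^{s-t}\chi_s\,[A^+(t,s)-A^-(t,s)]\,ds.\tag{17}$$

By (4), $R(t_*)=\int_0^{t_*}\chi_sI_n(s)\,ds$, where

$$I_n(s)=\int_0^se^{u-t_*}\,\mathbb E\Big[g(1+Z)\big\{G(Z;c_n(u),\theta_n(u))+G(-Z;c_n(u),\theta_n(u))\big\}\Big]du.$$

These functions are uniformly Lipschitz. Writing $b_0(s)$ for $b_\lambda(s)$ at $\lambda=0$, we see from (16) that they converge uniformly to

$$I(s)=\mathbb E[g(1+Z)\Psi_1(Z)]\int_0^se^{u-t_*}b_0(u)\,du.$$

The prefactor is positive, because $\Psi_1$ is even and positive and $g(1+z)+g(1-z)$ is non-negative and not almost everywhere zero. So $I$ is positive inside the first two periods and zero in the third.

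Moreover $\chi_s\ge c_n(s)\chi_s=\mathbb E[Z\,G(Z;c_n(s),\theta_n(s))]$. In the first two periods this lower bound converges weakly to $\mathbb E\Gamma'(1+Z)$. Hence

$$\liminf_{n\to\infty}R(t_*)\ge\Delta:=\mathbb E\Gamma'(1+Z)\int_0^{t_*}I(s)\,ds>0,$$

and $\Delta$ depends only on $T$.

It remains to control $R$ after $t_*$. Integrating (7) at $T=0$ and averaging over $\xi$ gives, in either history,

$$\mathbb E|g(1+\phi_t)-g(1+\phi_{t_*})|\le\tfrac2\pi\arccos C(t,t_*).$$

Since $1-C(t,t_*)\le2(t-t_*)$, it follows that $|R(t)-R(t_*)|\le K\sqrt{t-t_*}$ for $0\le t-t_*\le1$, with an absolute constant $K$.

Choose $\tau$ such that $K\sqrt\tau\le\Delta/4$ and $t_*+\tau<\ln2$. Proposition 2 gives assertion 1. For large $n$ we have $R\ge\Delta/2$ on $[t_*,t_*+\tau]$, and (17) gives $d(t_*+\tau)\ge\frac12\Delta\tau e^{-2\tau}$. This is assertion 3, with $\delta=\frac18\Delta\tau e^{-2\tau}$. ∎

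---

For fading histories of the fully asymmetric model, the suggestion in [6] that the spin-field distribution and the two-time functions might both be exact descriptions is correct. The reason is that the distribution records the whole past, rather than that the system forgets its microscopic details.

The argument that a closed equation must be the replica equation applies when closure is required of every initial ensemble, including the equipartitioned ones. Proposition 3 and Theorem 2 show that closure in this stronger sense fails: an equipartitioned state and a dynamically prepared state can share the same $D$ and have different driving terms. By Theorem 3, the closure that does hold cannot be approximated uniformly with finitely many readings when $J_0=0$ and the field amplitude is unrestricted.

Three questions remain open. We do not know whether Theorem 1 extends to histories that are not fading, for which the curve in (10) can fold back on itself. We do not know whether Theorem 3 holds under a fixed bound on the field amplitude. Finally, our proofs do not cover partly or fully symmetric couplings, where a retarded reaction field destroys the form (6).

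**References**

[1] A. Crisanti and H. Sompolinsky, Phys. Rev. A **37**, 4865 (1988).

[2] H. Rieger, M. Schreckenberg and J. Zittartz, Z. Phys. B **74**, 527 (1989).

[3] M. Grunwald, Probab. Theory Relat. Fields **106**, 187 (1996).

[4] Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, *Sequential dynamics in Ising spin glasses*, arXiv:2506.09877.

[5] G. Szamel, *Glauber dynamics of the Sherrington-Kirkpatrick spin-glass model: a dynamical cavity method*, arXiv:2611.04078.

[6] A.C.C. Coolen, S.N. Laughton and D. Sherrington, *Dynamical replica theory for disordered spin systems*, cond-mat/9507101.

[7] S.N. Laughton, A.C.C. Coolen and D. Sherrington, *Order-parameter flow in the SK spin-glass II*, cond-mat/9507108.

[8] H. Nishimori and M. Yamana, *Dynamical probability distribution function of the SK model at high temperatures*, cond-mat/9512167.

[9] L.L. Bonilla, F.G. Padilla, G. Parisi and F. Ritort, *Closure of the Monte Carlo dynamical equations in the spherical Sherrington-Kirkpatrick model*, cond-mat/9602147.

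[10] J. MacLaurin and P. Vilanova, *An autonomous spectral representation for fully asymmetric spherical Sherrington-Kirkpatrick dynamics*, arXiv:2610.39115.

[11] J. MacLaurin, *An emergent autonomous flow for mean-field spin glasses*, arXiv:2003.06741.

[12] G. Ben Arous and A. Guionnet, Probab. Theory Relat. Fields **102**, 455 (1995).

[13] H. Teicher, Ann. Math. Statist. **31**, 55 (1960).

[14] C. Bruni and G. Koch, Ann. Probab. **13**, 1341 (1985).
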